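\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\Ctr}{\mathcal{C}}
\newcommand{\Ks}{K^\star}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Sym}{\operatorname{Sym}^2}

\begin{document}

\title{Attaining the Curvature Floor in Minimum-Time First-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimum number of gradient queries with which a span method, its coefficients chosen for the instance, lands on the minimizer of a typical objective on $\R^d$. Mudrik, Kaminer, and Khargonekar showed that this value is generically at least $\Ks(d)=\lceil(\sqrt{8d+1}-1)/2\rceil$, with equality for some objectives on some open set of starts; their general upper bound is $d$. We give a finite rank test on the first three derivatives at the start under which every point of $\R^d$ is reachable in $\Ks(d)+4$ steps. For almost every smooth objective with a minimizer, convex or not, the value is therefore between $\Ks(d)$ and $\Ks(d)+4$ at almost every start, and it is at most $\Ks(d)+5$ at every start. The test also holds for nonquadratic generalized linear models with generic data. For a residual set of analytic objectives with any prescribed curvature bounds $0<\mu<L$, the value is at most $\Ks(d)$ at every start and equals $\Ks(d)$ at almost every start.
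\end{abstract}

\begin{IEEEkeywords}
Optimization algorithms, minimum-time control, oracle complexity, controllability, Krylov subspaces, genericity.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Most of what is known about the cost of first-order optimization concerns the hardest member of a class of objectives. This is true of the classical lower bounds~\cite{NY,Nesterov}, of performance estimation~\cite{DT}, and of the analysis of algorithms as feedback systems~\cite{LRP}. Conjugate gradient supplies a statement of another kind: on a given strongly convex quadratic on $\R^d$ it stops at the exact minimizer, after $d$ steps for typical data~\cite{HS}, and no method moving in the span of its observed gradients stops sooner.

Mudrik, Kaminer, and Khargonekar~\cite{MKK} extend this count to general objectives. They treat the span coefficients as controls and define $V_0(z_0)$ as the minimum time from the start $z_0$ to a critical point. For coercive $C^2$ objectives they obtain $V_0\le d$, and for generalized linear models the rank of the data replaces $d$~\cite[Lem.~4, Cor.~1]{MKK}. Their curvature shortcut~\cite[Thm.~3]{MKK} shows that a nonquadratic objective can be easier. A schedule of $k$ steps has $\binom{k+1}{2}$ coefficients, which singles out the floor
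\begin{equation}
\Ks(d)=\min\bigl\{k\ge1:\ \tbinom{k+1}{2}\ge d\bigr\}=\sqrt{2d}+O(1).
\label{eq:kstar}
\end{equation}
That theorem gives a checkable condition for $V_0\le d-1$. It also states that $V_0\ge\Ks(d)$ almost everywhere for a residual set of strongly convex real-analytic objectives, and that some objective has $V_0=\Ks(d)$ on some open set of starts. To our knowledge these are the best bounds available. They leave the value of a typical instance anywhere between $\sqrt{2d}$ and $d$.

This paper closes that gap. Counting coefficients is not enough for the purpose. An endpoint map with a full-rank Jacobian has an image with interior, but over the reals nothing forces that image to contain the minimizer. We show instead that the limits of reachable displacements include the range of an explicit linear map, which uses all but $O(k)$ of the $\binom{k+1}{2}$ degrees of freedom. When this map is onto, a fixed-point argument turns approximate reaching into exact reaching of every point.

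Several ingredients have precedents. The linear map has the staircase form of the controllability matrix of a multi-input system~\cite{Brunovsky}. We evaluate it by Horner's rule with a linear combination injected at each stage, the device behind the square-root count of Paterson and Stockmeyer~\cite{PS}. First and second differences of gradients are standard substitutes for second and third derivatives~\cite{KK,Superfast}, and letting coefficients degenerate to gain operations is familiar from approximate bilinear algorithms~\cite{Bini}. Topological covering arguments are customary in local controllability~\cite{Sussmann}. ``Almost every objective'' is meant in the sense of prevalence~\cite{HSY}. The lower bound and its transversality argument are due to~\cite{MKK}; we include proofs only to place it in the same function spaces as our upper bounds. The main new ingredient is a finite-difference stencil in which a single query supplies both a new input direction and an arbitrary element of a large fixed subspace (Lemma~\ref{lem:design}).

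We make three contributions. First, a rank test on the third-order jet at the start certifies that all of $\R^d$ is reachable in $\Ks(d)+4$ steps (Thm.~\ref{thm:test}), where the certificate of~\cite{MKK} gives $d-1$ steps to one target. Second, the test is generically passed. For almost every objective the value is within four of the floor at almost every start, and exceeds it by at most five at every start (Thm.~\ref{thm:generic}). For generalized linear models with generic data of rank $d\ge15$, the bound $d$ falls to $\Ks(d)+4$ (Cor.~\ref{cor:glm}). Third, for a residual set of strongly convex analytic objectives the floor is the exact value almost everywhere (Thm.~\ref{thm:exact}). The additive constant in the first two results cannot be removed altogether (Example~\ref{ex:three}).

Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:test} proves the rank test, Sec.~\ref{sec:generic} applies it to typical objectives, Sec.~\ref{sec:exact} treats exact attainment, and Sec.~\ref{sec:conclusion} concludes. The three longer proofs are in the appendices.

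\section{Problem Formulation}
\label{sec:formulation}

\subsection{The span class and its value}

Let $d\ge3$ and $f\in C^1(\R^d)$. A trajectory from $z_0$ is a sequence
\begin{equation}
z_{k+1}=z_0-\sum_{j=0}^{k}c_{k,j}\,g_j,\qquad g_j=\nabla f(z_j),
\label{eq:class}
\end{equation}
with arbitrary real coefficients; the array $c$ is its schedule. Equivalently, $z_k\in z_0+S_k$ for every $k$, where $S_k=\spn\{g_0,\dots,g_{k-1}\}$. A point is reachable in $k$ steps if it equals $z_k$ for some schedule. Repeating the last iterate shows that it is then reachable in any larger number of steps.

\begin{definition}[Exact-reaching value~\cite{MKK}]
The value $V_0(z_0)$ is the least $k\ge0$ such that a critical point of $f$ is reachable from $z_0$ in $k$ steps, and $\infty$ if there is no such $k$.
\end{definition}

The schedule may depend on the whole instance, so $V_0$ is a benchmark and not the cost of an implementable method. An upper bound on $V_0$ also bounds the time to reach $\|\nabla f\|\le\varepsilon$, for every $\varepsilon>0$.

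\subsection{Two standard tools}

\begin{lemma}[Covering]
\label{lem:cover}
Let $\Theta\subset\R^d$ be the closed ball of radius $\varrho$ about $\bar x$, and let $v:\Theta\to\R^d$ be continuous with $\|v(x)-x\|\le\varrho/2$ on $\Theta$. Then $v(\Theta)$ contains every $x'$ with $\|x'-\bar x\|\le\varrho/2$.
\end{lemma}
\begin{proof}
The map $x\mapsto x'+x-v(x)$ sends $\Theta$ into itself, so it has a fixed point by Brouwer's theorem.
\end{proof}

We perturb objectives within the finite-dimensional space
\begin{equation}
\D=\bigl\{P(z)\,e^{-z^\top z}:\ P\ \text{a polynomial},\ \deg P\le 8d+3\bigr\}.
\end{equation}
Its members are entire and have bounded derivatives on $\R^d$, so small ones preserve both analyticity and strong convexity. The $k$-jet of a function at a point is the list of its derivatives there of order at most $k$.

\begin{lemma}[Interpolation]
\label{lem:interp}
Arbitrary $3$-jets at up to $2d+1$ distinct points are matched by some $h\in\D$.
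\end{lemma}
\begin{proof}
Fix one of the points. For each other point take an affine function that vanishes there but not at the fixed point. Multiply the fourth powers of these functions by $e^{-z^\top z}$ and by a polynomial of degree at most three. The product lies in $\D$ and has zero $3$-jet at the other points, and the last factor makes its $3$-jet at the fixed point arbitrary. Now sum over the points.
\end{proof}

\section{A Rank Test for Reaching Every Point}
\label{sec:test}

On a quadratic, \eqref{eq:class} behaves as a linear system with the single input $g_0$. This section shows that the third derivative supplies further inputs, and that a rank condition on the resulting multi-input system implies global reachability.

\subsection{The curvature controllability matrix}

Throughout the paper set
\begin{equation}
\begin{aligned}
K&=\Ks(d)+4, &\quad p&=\Ks(K-2),\\
n&=K-p-1, & r&=p-2.
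\end{aligned}
\end{equation}
By~\eqref{eq:kstar},
\begin{equation}
\tbinom{p}{2}+3\le K\le\tbinom{p+1}{2}+2.
\label{eq:range}
\end{equation}
Since $K\ge6$, we have $p\ge3$ and $n\ge2$.

Let $\Pol$ and $\Pol^+$ be the spaces of real polynomials in $\xi$ of degree at most $p-1$ and $p$, respectively. Put $b_0=0$, $b_j=\xi^{j+1}$ for $1\le j\le r$, and $w_{ij}=b_j-b_i$. Then $\Pol=U\oplus W$ with $U=\spn\{1,\xi\}$ and $W=\spn\{b_1,\dots,b_r\}$. We write $a\odot a'\in\Sym\Pol$ for the symmetric tensor product, which is not the product of polynomials. Define
\begin{subequations}
\label{eq:inputs}
\begin{align}
&\sigma_1=1\odot1,\quad \sigma_2=\xi\odot\xi,\quad \sigma_3=1\odot\xi,\\
&\sigma_{j+2}=(j-\xi)\odot b_j+j(\xi-1)\odot b_1,\quad 2\le j\le r,\\
&\tau_0=\xi\odot b_1,\quad \tau_l=1\odot b_l,\quad 1\le l\le r,
\end{align}
\end{subequations}
and let $\sigma_{p+1},\sigma_{p+2},\dots$ list the tensors $w_{ij}\odot w_{ij}$, $0\le i<j\le r$, in lexicographic order. The first line of~\eqref{eq:inputs} is a basis of $\Sym U$, the other two together are a basis of $U\odot W$, and the remaining $\sigma_k$ are a basis of $\Sym W$. Thus the $\sigma_k$ and $\tau_l$ form a basis of $\Sym\Pol$. There are $\binom p2+1\ge n$ tensors $\sigma_k$, by~\eqref{eq:range}. We call $\sigma_1,\dots,\sigma_n,\tau_0,\dots,\tau_r$ the inputs, and set $E=\spn\{\tau_0,\dots,\tau_r\}$.

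For $f$ of class $C^3$ near $z_0$, write
\begin{equation}
\nabla f(z_0+x)=g+Hx+B(x,x)+o(\|x\|^2),
\label{eq:taylor}
\end{equation}
with $B$ symmetric and bilinear. Define linear maps $X:\Pol^+\to\R^d$ and $\beta:\Sym\Pol\to\R^d$ by
\[
Xa=a(H)g,\qquad \beta(a\odot a')=B(Xa,Xa').
\]

\begin{definition}[Rank test]
\label{def:test}
The curvature controllability matrix $\Ctr$ of $f$ at $z_0$ has the columns
\begin{subequations}
\label{eq:columns}
\begin{align}
&H^ig, && 0\le i<K,\label{eq:colg}\\
&H^i\beta(\sigma_j), && 1\le j\le n,\ \ 0\le i\le n-j,\\
&H^i\beta(\tau_l), && 0\le l\le r,\ \ 0\le i<n-p.
\end{align}
\end{subequations}
The $n$ columns $H^{n-j}\beta(\sigma_j)$ are called leading. The objective passes the test at $z_0$ if $\Ctr$ has rank $d$ after the deletion of any one leading column.
\end{definition}

There are enough columns for this to be possible. By~\eqref{eq:range} and~\eqref{eq:kstar}, their number $N$ satisfies
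\begin{align}
N&\ge K+\tbinom{n+1}{2}+(p-1)(n-p)=\tbinom K2-3\tbinom p2+1\notag\\
&\ge\tbinom K2-3K+10=\tbinom{K-3}{2}+4\ge d+4.
\label{eq:count}
\end{align}

\subsection{Stencils}

The inputs are produced by second differences of gradients. To apply Lemma~\ref{lem:cover} we need them to depend continuously on a parameter in a compact set $\Theta$.

\begin{definition}[Stencil]
A stencil over $\Theta$ consists of continuous nodes $a_0,\dots,a_{K-1}:\Theta\to\Pol$ and continuous weights $\omega_{k,j}:\Theta\to\R$, for $1\le k\le n$ and $0\le j\le p+k$, with the following properties. The node $a_0$ is zero, and for $1\le i\le p$ the node $a_i$ is a fixed polynomial of degree exactly $i-1$. For each $k$, the weight $\omega_{k,p+k}$ vanishes nowhere and
\begin{equation}
\sum_j\omega_{k,j}=0,\qquad \sum_j\omega_{k,j}\,a_j=0.
\label{eq:balance}
\end{equation}
The moments of the stencil are $\rho_k=\sum_j\omega_{k,j}\,a_j\odot a_j$.
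\end{definition}

Each row of weights may use only one new node. The next lemma, proved in Appendix~\ref{app:design}, shows that after $p$ rows this one node suffices to produce the next $\sigma_k$ together with any element of $E$.

\begin{lemma}[Stencil design]
\label{lem:design}
Let $\zeta_1,\dots,\zeta_n:\Theta\to E$ be continuous, with $\zeta_k=0$ for $k\le p$. There are stencils over $\Theta$, indexed by $\delta>0$, whose moments converge uniformly to $\sigma_k+\zeta_k$, $1\le k\le n$, as $\delta\to0$.
\end{lemma}

The query that produces a moment can also perform one step of Horner's rule.

\begin{lemma}[Realization]
\label{lem:realize}
Let $f$ be $C^3$ near $z_0$. Take a stencil over $\Theta$ with moments $\rho_k$, set $\rho_0=0$, and let $y_0,\dots,y_n:\Theta\to\Pol^+$ be continuous. For every small $\eta>0$ there are trajectories from $z_0$ indexed by $\Theta$ and a continuous $v^\eta:\Theta\to\R^d$, each of whose values lies in the span $S_K$ of the corresponding trajectory. As $\eta\to0$, uniformly on $\Theta$, the iterates $z_1,\dots,z_{K-1}$ tend to $z_0$ and
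\begin{equation}
v^\eta\to\sum_{k=0}^{n}H^{n-k}\bigl(Xy_k+\beta(\rho_k)\bigr).
\label{eq:horner}
\end{equation}
\end{lemma}
\begin{proof}
Define the first iterates and a linear map $X_\eta:\Pol^+\to\R^d$ by $X_\eta1=g$ and
\[
z_i=z_0+\eta X_\eta a_i,\quad X_\eta(\xi a_i)=\frac{g_i-g}{\eta},\quad 1\le i\le p.
\]
Since $\deg a_i=i-1$, the vector $X_\eta a_i$ is already defined at stage $i$ and lies in $S_i$. By induction and~\eqref{eq:taylor}, $X_\eta\to X$. Moreover $X_\eta\Pol^+\subseteq S_{p+1}$.

Put $s_0=\dots=s_p=0$ and $v_0=X_\eta y_0$. For $k=1,\dots,n$ define $s_{p+k}$, $z_{p+k}$, and $v_k$, in this order, by
\begin{align*}
\textstyle\sum_{j\le p+k}\omega_{k,j}\,s_j&=v_{k-1},\\
z_{p+k}&=z_0+\eta X_\eta a_{p+k}+\eta^2s_{p+k},\\
v_k&=X_\eta y_k+\eta^{-2}\textstyle\sum_{j\le p+k}\omega_{k,j}\,g_j.
\end{align*}
The first equation is solvable because $\omega_{k,p+k}$ vanishes nowhere. By induction $v_{k-1},s_{p+k}\in S_{p+k}$, so the $z_j$ form a trajectory and $v_n\in S_K$. All these quantities are continuous on $\Theta$.

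Suppose $v_0,\dots,v_{k-1}$ converge uniformly as $\eta\to0$. Then $s_0,\dots,s_{p+k}$ stay bounded, and~\eqref{eq:taylor} gives, uniformly for $j\le p+k$,
\[
g_j=g+\eta HX_\eta a_j+\eta^2\bigl(Hs_j+\beta(a_j\odot a_j)\bigr)+o(\eta^2).
\]
In the weighted sum the first two terms cancel exactly, by~\eqref{eq:balance} and the linearity of $X_\eta$. Hence
\[
v_k=Hv_{k-1}+Xy_k+\beta(\rho_k)+o(1),
\]
and $v^\eta=v_n$ satisfies~\eqref{eq:horner}.
\end{proof}

\subsection{The global shortcut}

\begin{theorem}[Global curvature shortcut]
\label{thm:test}
If $f$ is $C^3$ near $z_0$ and passes the test at $z_0$, then every point of $\R^d$ is reachable from $z_0$ in $\Ks(d)+4$ steps. All iterates but the last can be kept in any prescribed neighborhood of $z_0$. In particular, if $f$ has a critical point, then
\[
V_0(z_0)\le\Ks(d)+4.
\]
\end{theorem}
\begin{proof}
Fix a target $z_0+\bar x$. The affine space $\{\theta\in\R^N:\Ctr\theta=\bar x\}$ is nonempty. Each leading column is a combination of the other columns, so its coefficient is not constant on this space. We can therefore choose a solution $\bar\theta$ whose $n$ leading coefficients are all nonzero. Let $\Ctr^+$ be a right inverse of $\Ctr$ and put $\theta(x)=\bar\theta+\Ctr^+(x-\bar x)$. Let $\Theta$ be a closed ball about $\bar x$, of radius $\varrho>0$, on which the leading coefficients of $\theta(x)$ remain nonzero.

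Group the terms of $x=\Ctr\theta(x)$ by powers of $H$. Since $K-1=n+p$, this gives
\begin{equation}
x=\sum_{k=0}^nH^{n-k}\bigl(Xy_k+\beta(\bar\rho_k)\bigr),
\label{eq:grouped}
\end{equation}
with $\bar\rho_0=0$ and $\bar\rho_k=\sum_{j\le k}\theta_{k,j}\sigma_j+\bar\zeta_k$ for $k\ge1$. Here $y_k\in\Pol^+$, $\theta_{k,j}\in\R$, and $\bar\zeta_k\in E$ are continuous in $x\in\Theta$. By~\eqref{eq:columns}, $\bar\zeta_k=0$ for $k\le p$, and $\theta_{k,k}$ is a leading coefficient. The triangular system $\sum_{j\le k}\theta_{k,j}\zeta_j=\bar\zeta_k$ thus has a continuous $E$-valued solution with $\zeta_k=0$ for $k\le p$, and
\[
\bar\rho_k=\sum_{j\le k}\theta_{k,j}(\sigma_j+\zeta_j).
\]

Take the stencils of Lemma~\ref{lem:design} for these $\zeta_k$, and replace row $k$ of the weights by the combination of rows $j\le k$ with coefficients $\theta_{k,j}$. As $\theta_{k,k}$ vanishes nowhere, the results are again stencils, and their moments tend uniformly to $\bar\rho_k$. Choose $\delta$ small, and then $\eta$ small in Lemma~\ref{lem:realize}. By~\eqref{eq:horner} and~\eqref{eq:grouped} we obtain $\|v^\eta(x)-x\|\le\varrho/2$ on $\Theta$. Lemma~\ref{lem:cover} gives an $x$ with $v^\eta(x)=\bar x$. Along the corresponding trajectory $\bar x\in S_K$, so $z_K=z_0+\bar x$ is admissible.
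\end{proof}

\begin{remark}[Scope]
The test is sufficient, and we do not claim it is necessary. It uses neither convexity nor the location of the minimizer. A quadratic has $B=0$ and fails it whenever $d>K$. The schedules in the proof have large coefficients and rely on the oracle being exact.
\end{remark}

\section{The Value of a Typical Instance}
\label{sec:generic}

We now show that failure of the test is exceptional, first among all objectives and then among generalized linear models.

\subsection{Almost every objective}

For $1\le j\le n$ let $\Ctr_j$ be $\Ctr$ without its $j$th leading column. The test is passed exactly when
\begin{equation}
\Delta=\prod_{j=1}^n\det\bigl(\Ctr_j\Ctr_j^\top\bigr)\neq0,
\label{eq:delta}
\end{equation}
and $\Delta$ is a polynomial in the $3$-jet of $f$ at $z_0$.

\begin{proposition}[The test is generic]
\label{prop:generic}
The polynomial $\Delta$ is not identically zero. Moreover, a real-analytic $f$ that passes the test at one point passes it on an open set of full measure.
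\end{proposition}
\begin{proof}
It suffices to find, for each $j$, a jet with $\operatorname{rank}\Ctr_j=d$. Let $H=\operatorname{diag}(1,\dots,d)$. If $e$ is the indicator vector of a set of $m$ coordinates, then $e,He,\dots,H^{m-1}e$ span those coordinates, by the Vandermonde determinant. For $d\le K$, take $g=(1,\dots,1)$ and use the columns~\eqref{eq:colg}.

For $d>K$, write $\R^d=\R^K\oplus\R^{d-K}$ and let $g$ be the indicator of the first $K$ coordinates. Then the columns~\eqref{eq:colg} span $\R^K$, and $X$ maps $\Pol$ injectively into $\R^K$. For a symmetric bilinear $b:\R^K\times\R^K\to\R^{d-K}$, the cubic term $(x,y)\mapsto\langle y,b(x,x)\rangle$ gives $B(x,x')=(0,b(x,x'))$ for $x,x'\in\R^K$. Hence $\beta$ can be any linear map from $\Sym\Pol$ to $\R^{d-K}$. By~\eqref{eq:count}, the last $d-K$ coordinates can be divided among the inputs so that no input receives more coordinates than it has columns in $\Ctr_j$. The inputs are linearly independent, so we may let $\beta$ send each to the indicator of its share. Then $\Ctr_j$ has rank $d$.

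The second claim holds because the zero set of a nonzero real-analytic function on $\R^d$ is closed and null.
\end{proof}

A generic objective may still fail the test at some starts. One extra step moves off them.

\begin{theorem}[Typical value]
\label{thm:generic}
Let $f\in C^4(\R^d)$ be arbitrary. For Lebesgue-almost every $h\in\D$, the objective $f+h$ has the following properties.
\begin{enumerate}
\item[(a)] From every start in an open set of full measure, all of $\R^d$ is reachable in $\Ks(d)+4$ steps.
\item[(b)] From every noncritical start, all of $\R^d$ is reachable in $\Ks(d)+5$ steps.
\item[(c)] If $f+h$ has a critical point, then $V_0(z_0)\le\Ks(d)+5$ for every $z_0$, and for almost every $z_0$
\[
\Ks(d)\le V_0(z_0)\le\Ks(d)+4.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For fixed $z_0$, the value of $\Delta$ on the jet of $f+h$ is a nonzero polynomial in $h$, by Lemma~\ref{lem:interp} and Proposition~\ref{prop:generic}. By Fubini's theorem, for almost every $h$ the test is passed at almost every $z_0$. The passing set is open, and Thm.~\ref{thm:test} applies on it.

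(b) The proper algebraic set $Z=\{\Delta=0\}$ is a finite union of submanifolds of positive codimension in the space of $3$-jets~\cite[Ch.~2]{BCR}. Consider the $C^1$ map that sends $(h,z,u)\in\D\times\R^d\times(\R^d\setminus\{0\})$ to the $3$-jets of $f+h$ at the points $z+iu$, $0\le i\le2d$. By Lemma~\ref{lem:interp} it is a submersion. The preimage of $Z^{2d+1}$ is thus a finite union of $C^1$ submanifolds of dimension at most $\dim\D+2d-(2d+1)$, and its projection to $\D$ is null.

For $h$ outside this projection and any start with $g_0\ne0$, some point $z_1=z_0+ig_0$ passes the test. Every trajectory from $z_1$ continues the trajectory $z_0,z_1$, so Thm.~\ref{thm:test} at $z_1$ proves the claim.

(c) Only the lower bound remains, and we follow the argument of~\cite[Thm.~3(b)]{MKK}. Fix $z_0$ and $0\le k<\Ks(d)$. A shortest trajectory to a critical point has distinct iterates, since a repeated query can be deleted. On the open set of pairs $(h,c)$ for which $z_0,\dots,z_k$ are distinct, consider the map $(h,c)\mapsto\nabla(f+h)(z_k)$. A variation of $h$ whose gradient vanishes at $z_0,\dots,z_{k-1}$ leaves the iterates in place, and by Lemma~\ref{lem:interp} its gradient at $z_k$ is arbitrary. So the map is a submersion. Its zero set has dimension $\dim\D+\binom{k+1}{2}-d<\dim\D$ and projects to a null subset of $\D$. The set of pairs $(h,z_0)$ with $V_0(z_0)<\Ks(d)$ is $\sigma$-compact, hence measurable, and Fubini's theorem completes the proof.
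\end{proof}

\subsection{Generalized linear models}

For the losses used in regression no perturbation of the objective is needed, because generic data suffice. The proof is in Appendix~\ref{app:glm}.

\begin{corollary}[Generic data]
\label{cor:glm}
Let $m\ge d\ge15$, and let $\ell_1,\dots,\ell_m:\R\to\R$ be convex and real-analytic, none a polynomial of degree at most two. For almost every $A\in\R^{m\times d}$, the objective $f_A(z)=\sum_i\ell_i((Az)_i)$ passes the test at almost every start. If $f_A$ has a minimizer, then $V_0\le\Ks(d)+4$ at those starts.
\end{corollary}

\begin{example}[Logistic regression]
Take $\ell_i(t)=\log(1+e^{-y_it})$ with labels $y_i=\pm1$, and $d=10^4$ features. For almost every design for which the loss is coercive, the minimizer is reachable in $145$ steps from almost every start. The bound of~\cite[Cor.~1]{MKK} is $10^4$.
\end{example}

\section{Exact Attainment of the Floor}
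\label{sec:exact}

The lower bound in~\cite{MKK} is stated for a residual set of objectives. For that notion of genericity, in the topology of locally uniform convergence, the additive constant disappears.

Fix $0<\mu<L$. Let $\F$ be the set of $f:\R^d\to\R$ that extend to entire functions on $\mathbb{C}^d$ and satisfy $\mu I\preceq\nabla^2f\preceq LI$ on $\R^d$. Give it the topology of uniform convergence on compact subsets of $\mathbb{C}^d$. It is a closed subset of a Fr\'echet space, so its residual subsets are dense.

\begin{theorem}[The floor is the value]
\label{thm:exact}
For every $f$ in a residual subset of $\F$, we have $V_0(z_0)\le\Ks(d)$ for every $z_0\in\R^d$, and $V_0(z_0)=\Ks(d)$ for almost every $z_0$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The ratio $L/\mu$ may be arbitrarily close to one. In contrast with Thm.~\ref{thm:test}, the optimal trajectories constructed there query points far from the start, where a residual objective imitates any prescribed model. The next example shows that this difference between the two kinds of genericity is real.

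\begin{example}[An additive constant is necessary]
\label{ex:three}
Let $d=3$ and $Q=\operatorname{diag}(1,2,3)$. Let $f\in C^2$ satisfy $\|\nabla f(0)\|\le\eta$ and $\|\nabla^2f-Q\|\le\eta$ on $\R^3$, and let $z_0$ lie within $\eta$ of $\mathbf 1=(1,1,1)$. For small $\eta$ the only critical point is the minimizer $z^\star=O(\eta)$. For any first coefficient $c$ we have $g_1=g_0-c\bar Hg_0$, where $\bar H$ is the mean Hessian on the segment from $z_0$ to $z_1$. Hence $S_2\subseteq\spn\{g_0,\bar Hg_0\}$. Uniformly in $c$,
\[
\det[z_0-z^\star,g_0,\bar Hg_0]=\det[\mathbf 1,Q\mathbf 1,Q^2\mathbf 1]+O(\eta),
\]
and the determinant on the right equals $2$. So $V_0(z_0)\ge3=\Ks(3)+1$ for small $\eta$. This covers all small perturbations of $\frac12z^\top Qz$ from $\D$, so the constant $4$ in Thms.~\ref{thm:test} and~\ref{thm:generic} cannot be replaced by $0$.
\end{example}

\section{Conclusion}
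\label{sec:conclusion}

The floor $\Ks(d)$ describes the minimum-time value of typical instances, and not only of specially chosen ones. Third derivatives turn the single-input system of the quadratic case into a multi-input one, and a rank test on that system makes all of $\R^d$ reachable within four steps of the floor. The test holds almost everywhere for almost every objective and for generalized linear models with generic data. For a residual set of strongly convex analytic objectives, the floor is the exact value almost everywhere. The best constant in the almost-everywhere bound of Thm.~\ref{thm:generic} that is valid in all dimensions lies between $1$ and $4$, and we have not determined it. It is also open how much of the shortcut survives a bound on the coefficients or noise in the oracle.

\appendices

\section{Proof of Lemma~\ref{lem:design}}
\label{app:design}

Lift each $a\in\Pol$ to $[a]=(1,a,a\odot a)\in\R\oplus\Pol\oplus\Sym\Pol$, and identify a tensor $\rho$ with $(0,0,\rho)$. A row of weights satisfies~\eqref{eq:balance} and has moment $\rho_k$ exactly when $\sum_j\omega_{k,j}[a_j]=\rho_k$. For $u\in U$ and $w\in W$ put $Y(u,w)=(0,w,2u\odot w)$. Then, for $t\ne0$,
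\begin{equation}
t^{-1}\bigl([u+tw]-[u]\bigr)=Y(u,w)+t\,w\odot w.
\label{eq:lift}
\end{equation}

\emph{Step 1: two facts of linear algebra.}
For $0\le i<j\le r$ let $u_{ij}=ij-(i+j)\xi\in U$, so that
\begin{equation}
l^2+u_{ij}(l)=(l-i)(l-j),
\label{eq:roots}
\end{equation}
and let $Y_{ij}=Y(u_{ij},w_{ij})$. Since $b_0=0$, each $w\in W$ has a unique expression $w=\sum_{l=0}^r\alpha_l(w)b_l$ with $\sum_l\alpha_l(w)=0$. On the $3r$-dimensional space $\{0\}\oplus W\oplus(U\odot W)$, define a linear map $\pi$ to $\R^{r+1}$ by
\begin{align*}
\pi(0,w,0)&=\bigl(l^2\alpha_l(w)\bigr)_{l=0}^r,\\
\pi(0,0,2u\odot w)&=\bigl(u(l)\,\alpha_l(w)\bigr)_{l=0}^r.
\end{align*}
As $\alpha_l(w_{ij})=0$ for $l\notin\{i,j\}$, \eqref{eq:roots} gives $Y_{ij}\in\ker\pi$ for all $i<j$.

The first fact is that, for each $i<j$, the linear map
\begin{equation}
(u',w')\mapsto\pi\bigl(Y(u_{ij},w')+2u'\odot w_{ij}\bigr)
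\label{eq:onto}
\end{equation}
from $U\times W$ to $\R^{r+1}$ is onto. Indeed, for $l\notin\{i,j\}$ it sends $(0,b_l-b_i)$ to $(l-i)(l-j)$ times the $l$th unit vector. It sends $(\xi-i,0)$ and $(\xi-j,0)$ to $j-i$ times the $j$th and the $i$th unit vector, respectively. In particular $\pi$ is onto, and $\dim\ker\pi=2r-1$.

The second fact is that the $2r-1$ vectors $Y_{ij}$ with $i\in\{0,1\}$ form a basis of $\ker\pi$. The $W$-components of $Y_{01},\dots,Y_{0r}$ are $b_1,\dots,b_r$, and direct substitution gives
\begin{equation}
Y_{1j}-Y_{0j}+Y_{01}=2\sigma_{j+2},\qquad 2\le j\le r.
\label{eq:triangle}
\end{equation}
The $\sigma_{j+2}$ are independent and have no $W$-component, so the $2r-1$ vectors are independent.

\emph{Step 2: the rows $k\le p$.}
Take the nodes
\begin{align*}
&a_0=0,\quad a_1=1,\quad a_2=\xi,\\
&a_{j+2}=u_{0j}+\delta^2w_{0j}\quad(1\le j\le r),\\
&a_{p+1}=-1,\quad a_{p+2}=-\xi,\quad a_{p+3}=1+\xi,\\
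&a_{p+j+2}=u_{1j}+\delta^2w_{1j}\quad(2\le j\le r).
\end{align*}
If $n<p$, the construction stops after row $n$. The nodes $a_1,\dots,a_p$ have the required degrees. The first three rows are
\begin{align*}
\sigma_1&=\tfrac12\bigl([-1]+[1]-2[0]\bigr),\\
\sigma_2&=\tfrac12\bigl([-\xi]+[\xi]-2[0]\bigr),\\
\sigma_3&=\tfrac12\bigl([1+\xi]-[1]-[\xi]+[0]\bigr).
\end{align*}
These identities also show that the lifts of the six nodes lying in $U$ form a basis of $\R\oplus U\oplus\Sym U$. Hence every $[u]$ with $u\in U$ is a combination of them, with coefficients polynomial in $u$. By~\eqref{eq:lift}, for $i\in\{0,1\}$ the vector
\[
Y^\delta_{ij}=Y_{ij}+\delta^2w_{ij}\odot w_{ij}
\]
is a combination of these six lifts and of $[u_{ij}+\delta^2w_{ij}]$, the last with weight $\delta^{-2}$. For $2\le j\le r$, take as row $j+2$ the combination $\frac12(Y^\delta_{1j}-Y^\delta_{0j}+Y^\delta_{01})$. Its last node is $a_{p+j+2}$, with nonzero weight. By~\eqref{eq:triangle} it lies in $\Sym\Pol$ and equals $\sigma_{j+2}+O(\delta^2)$.

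\emph{Step 3: the rows $k>p$.}
Here $\sigma_k=w_{ij}\odot w_{ij}$ for some $i<j$. Since $\zeta_k\in E\subseteq U\odot W$, a right inverse of~\eqref{eq:onto} gives continuous $u':\Theta\to U$ and $w':\Theta\to W$, independent of $\delta$, with
\[
T:=Y(u_{ij},w')+2u'\odot w_{ij}-\zeta_k\in\ker\pi.
\]
Take the node
\[
a_{p+k}=(u_{ij}+\delta u')+\delta\,(w_{ij}+\delta w').
\]
By~\eqref{eq:lift},
\begin{multline*}
\delta^{-1}\bigl([a_{p+k}]-[u_{ij}+\delta u']\bigr)=Y_{ij}+\delta T+\delta(\sigma_k+\zeta_k)\\
+\delta^2\bigl(2u'+2w_{ij}+\delta w'\bigr)\odot w'.
\end{multline*}
The left side is a combination of $[a_{p+k}]$ and the six lifts above. Expand $Y_{ij}+\delta T\in\ker\pi$ in the basis of Step~1; the coefficients are continuous on $\Theta$ and bounded as $\delta\to0$. Subtract the same combination of the corresponding vectors $Y^\delta$, and divide by $\delta$. The result lies in $\Sym\Pol$ and equals $\sigma_k+\zeta_k+O(\delta)$ uniformly on $\Theta$. It is a combination of $[a_0],\dots,[a_{2p}]$ and $[a_{p+k}]$ with continuous weights, the last being $\delta^{-2}$. This is row $k$. \hfill$\square$

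\section{Proof of Corollary~\ref{cor:glm}}
\label{app:glm}

We use the following terms here and in Appendix~\ref{app:exact}. A \emph{string} is an ordered orthonormal family. Given an orthonormal basis partitioned into strings, a \emph{string matrix} is a symmetric $M$ that is block diagonal in this basis, with one block per string, each block being tridiagonal with nonzero subdiagonal entries. A string of length $l$ with first vector $e$ then spans the $M$-invariant space $\spn\{e,Me,\dots,M^{l-1}e\}$.

Each factor in~\eqref{eq:delta} is real-analytic in $(A,z_0)$. By Fubini's theorem it suffices to fix one leading column and to find one pair $(A,z_0)$ for which the other columns have rank $d$.

\emph{Step 1: reduction to a symmetric matrix.}
For $i\le d$ choose $y_i\in\R$ at which $\ell_i'$, $\ell_i''$, and $\ell_i'''$ are all nonzero. Rescaling the argument of $\ell_i$, which amounts to rescaling a row of $A$, we may assume $\ell_i''(y_i)=1$. Put $\gamma_i=\ell_i'(y_i)$ and $t_i=\ell_i'''(y_i)/2$. For $M\succ0$, let the first $d$ rows of $A$ be $M^{1/2}$, let the other rows be zero, and let $z_0=M^{-1/2}y$. With $\circ$ the entrywise product, $g=M^{1/2}\gamma$, $H=M$, and
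\[
B(x,x')=M^{1/2}\bigl(t\circ M^{1/2}x\circ M^{1/2}x'\bigr).
\]
So $M^{-1/2}\Ctr$ has the form~\eqref{eq:columns} with $(g,H,\beta)$ replaced by $(\gamma,M,\beta')$, where
\[
\beta'(a\odot a')=t\circ\bigl(a(M)M\gamma\bigr)\circ\bigl(a'(M)M\gamma\bigr).
\]
This matrix is polynomial in $M$. It is therefore enough to obtain rank $d$ for one symmetric $M$, definite or not.

\emph{Step 2: the first Krylov vectors.}
We have $D:=\binom{p+2}{2}\le d$. For $p\le4$ this follows from $d\ge15$. For $p\ge5$, \eqref{eq:range} gives $\Ks(d)\ge\binom p2-1\ge p+2$, and $d>\binom{\Ks(d)}{2}$.

There are $x_1,\dots,x_p\in\R^d$ such that the $D$ vectors
\begin{equation}
\gamma,\qquad x_j,\qquad t\circ x_j\circ x_k\quad(j\le k)
\label{eq:indep}
\end{equation}
are independent. To see this, form the $d\times D$ matrix with these columns. Its $i$th row depends only on the $i$th coordinates of the $x_j$. As those vary, the row spans $\R^D$, because $\gamma_it_i\neq0$ and distinct monomials are independent. So $D$ independent rows can be chosen one at a time. After a small perturbation, $\gamma$ is also not orthogonal to $\mathcal A=\spn\{x_1,\dots,x_p\}$.

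Since $\gamma$ is neither in $\mathcal A$ nor orthogonal to it, there is a symmetric operator $J$ on $\mathcal A^+=\R\gamma+\mathcal A$ with range $\mathcal A$, simple spectrum, and no eigenvector orthogonal to $\gamma$. Then $\gamma,J\gamma,\dots,J^p\gamma$ is a basis of $\mathcal A^+$, and its last $p$ members are a basis of $\mathcal A$. The Gram--Schmidt process turns this basis into a string in which $J$ is tridiagonal with nonzero subdiagonal entries. All $M$ with $M^i\gamma=J^i\gamma$ for $i\le p$ have the same map $\beta'$. By the independence of~\eqref{eq:indep}, the $\beta'$-images of the inputs are independent modulo $\mathcal A^+$.

\emph{Step 3: completion.}
List the inputs that keep at least one column after the deletion, in order of their column counts $n_1\ge n_2\ge\cdots$. Continue the Gram--Schmidt process with their $\beta'$-images, obtaining $e_1,e_2,\dots$. By~\eqref{eq:count}, $K+\sum_jn_j=N-1\ge d$. We can therefore complete these vectors to an orthonormal basis of $\R^d$ partitioned into strings: one of length at most $K$ extending the string of Step~2, and one of length at most $n_j$ starting at each $e_j$. Let $M$ be a string matrix whose first block has $J$ as its leading corner. Then $M^i\gamma=J^i\gamma$ for $i\le p$.

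The columns $M^i\gamma$, $i<K$, span the first string. Suppose the column space contains all strings before that of $e_j$. Their span is $M$-invariant, and modulo this span the image of the $j$th listed input is a nonzero multiple of $e_j$. Its $n_j$ columns therefore supply the string of $e_j$. By induction the rank is $d$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

Write $\Ks=\Ks(d)$, so that $2\le\Ks\le d\le\binom{\Ks+1}{2}$. Put $\lambda=(L+\mu)/2$, $\Lambda=(L-\mu)/2$, and $q(z)=\lambda z^\top z/2$. For a continuous field $G:\R^d\to\R^d$ and a vector $u$, consider the recursion
\begin{equation}
y_0=u,\quad x_{k+1}=\sum_{j\le k}c_{k,j}\,y_j,\quad y_{k+1}=G(x_{k+1}).
\label{eq:model}
\end{equation}
We say that $G$ \emph{links} an orthonormal pair $(u,w)$ if $w\in\spn\{y_0,\dots,y_{\Ks-1}\}$ for some $c$.

\emph{Step 1: a robust model for each pair.}
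We claim that for every orthonormal pair $(u,w)$ there are $h\in\D$, a closed ball $\Omega$, and $\delta>0$ with the following properties. The $2$-jet of $h$ at $0$ vanishes, and $\|\nabla^2h\|\le\Lambda/2$ on $\R^d$. Every continuous $G$ with $\|G-\nabla(q+h)\|\le\delta$ on $\Omega$ links every orthonormal pair within $\delta$ of $(u,w)$.

Partition an orthonormal basis into $\Ks$ strings with first vectors $e_0=u,e_1,\dots,e_{\Ks-1}$, the string of $e_j$ having length at most $\Ks-j$. Let $M$ be a string matrix. For $t>0$ put
\[
\bar x_1=e_0,\qquad \bar x_{k+1}=2(\bar x_k+te_k),\quad 1\le k<\Ks.
\]
As $t\to0$, the points $0,\bar x_1,\dots,\bar x_{\Ks-1}$ tend to distinct limits, so the interpolation map of Lemma~\ref{lem:interp} has a uniformly bounded right inverse. Hence there is $h\in\D$ of size $O(t)$, with zero $2$-jet at $0$, such that
\[
\nabla h(\bar x_k)=\lambda te_k,\quad \nabla^2h(\bar x_k)=tM,\quad 1\le k<\Ks.
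\]
Fix $t$ so small that $\|\nabla^2h\|\le\Lambda/2$.

Run~\eqref{eq:model} with $G=\nabla(q+h)$, $c_{0,0}=1$, $c_{k,k}=2/\lambda$ for $k\ge1$, and all other coefficients zero. This gives $x_k=\bar x_k$ for $k\le\Ks$, and $\spn\{y_0,\dots,y_j\}=\spn\{e_0,\dots,e_j\}$ for $j<\Ks$. At this schedule the chain rule gives, for $0\le j\le k<\Ks$,
\[
\frac{\partial x_{\Ks}}{\partial c_{k,j}}=\Bigl(2I+\frac{2t}{\lambda}M\Bigr)^{\Ks-1-k}y_j.
\]
These vectors have the same span as the $M^ie_j$ with $i+j<\Ks$, which is $\R^d$. So the endpoint map $c\mapsto x_{\Ks}$ has a continuous right inverse $c(\cdot)$ on a closed ball $\Theta$ about $\bar x_{\Ks}$.

The vector $\bar x_{\Ks}$ is not parallel to $u$. Applying to the whole construction an orthogonal map that fixes $u$, we may assume $\bar x_{\Ks}=\alpha u+\alpha'w$ with $\alpha'>0$. Let $\Omega$ contain in its interior all iterates generated by the schedules in $c(\Theta)$. Now replace $(u,w)$ by a pair $(u',w')$ within $\delta$ of it, and $\nabla(q+h)$ by a continuous $G$ within $\delta$ of it on $\Omega$. Since $\nabla(q+h)$ is Lipschitz, induction on $k$ shows that the iterates change by $O(\delta)$, uniformly over $c(\Theta)$. For small $\delta$, Lemma~\ref{lem:cover} then gives a schedule with endpoint $\alpha u'+\alpha'w'$. Thus $G$ links $(u',w')$, which proves the claim.

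\emph{Step 2: the upper bound.}
The orthonormal pairs form a compact set, so finitely many models $(h_i,\Omega_i,\delta_i)$ serve all of them. For $j\in\mathbb N$, let $\mathcal O_{i,j}$ be the open set of those $f\in\F$ for which some $R>j$ satisfies
\begin{equation}
\max_{x\in\Omega_i}\bigl\|R^{-1}\nabla f(Rx)-\nabla(q+h_i)(x)\bigr\|<\delta_i/2.
\label{eq:blowdown}
\end{equation}
Let $f$ lie in every $\mathcal O_{i,j}$, let $z^\star$ be its minimizer, and let $z_0\ne z^\star$. Put $u=g_0/\|g_0\|$, and choose a unit vector $w\perp u$ with $z^\star-z_0\in\spn\{u,w\}$. Choose a model $i$ that serves $(u,w)$, and an $R>2L\|z_0\|/\delta_i$ satisfying~\eqref{eq:blowdown}. As $\nabla f$ is $L$-Lipschitz, the field $G(x)=R^{-1}\nabla f(z_0+Rx)$ is within $\delta_i$ of $\nabla(q+h_i)$ on $\Omega_i$, so it links $(u,w)$. The points $z_k=z_0+Rx_k$ then form a trajectory of~\eqref{eq:class} with $u,w\in S_{\Ks}$. Hence $V_0(z_0)\le\Ks$.

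\emph{Step 3: each $\mathcal O_{i,j}$ is dense.}
Let $f\in\F$ and $\varphi=f-q$. On $\R^d$ we have $\|\nabla^2\varphi\|\le\Lambda$, so $\nabla\varphi$ grows at most linearly and $\varphi$ at most quadratically. For $s\in\mathbb N$ define the entire cutoff
\[
\chi_s(z)=\frac1s\sum_{l=1}^s\exp\bigl(-4^{-l}z^\top z\bigr).
\]
As $s\to\infty$ it tends to $1$ locally uniformly on $\mathbb C^d$. On $\R^d$ we have $0<\chi_s\le1$, and for $k=1,2$ the quantity $(1+\|z\|)^k\|\nabla^k\chi_s(z)\|$ is at most
\[
\frac Cs\sum_{l\ge1}\Bigl(\frac{1+\|z\|}{2^{l}}\Bigr)^{k}e^{-4^{-l}\|z\|^2/2}\le\frac{C'}{s},
\]
with $C$ and $C'$ independent of $z$ and $s$. The product rule gives $\|\nabla^2(\chi_s\varphi)\|\le\Lambda+O(1/s)$ uniformly on $\R^d$. Thus $\varphi_s=(1-s^{-1/2})\chi_s\varphi$ satisfies $\sup\|\nabla^2\varphi_s\|<\Lambda$ for large $s$, and $q+\varphi_s\to f$ in $\F$. The gradient and Hessian of $\varphi_s$ tend to zero at infinity in $\R^d$.

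Fix a large $s$ and put
\[
f_R(z)=q(z)+\varphi_s(z)+R^2h_i(z/R).
\]
Its Hessian is $\lambda I+\nabla^2\varphi_s(z)+\nabla^2h_i(z/R)$. Outside a fixed ball, each of the last two terms has norm at most $\Lambda/2$. Inside that ball, the last term tends to zero uniformly as $R\to\infty$. So $f_R\in\F$ for large $R$. Since $h_i$ has zero $2$-jet at $0$, we have $f_R\to q+\varphi_s$ in $\F$. Finally,
\[
R^{-1}\nabla f_R(Rx)-\nabla(q+h_i)(x)=R^{-1}\nabla\varphi_s(Rx)
\]
tends to zero uniformly, so $f_R\in\mathcal O_{i,j}$ for large $R$.

\emph{Step 4: the lower bound.}
For $j\ge1$, let $Z_j(f)$ be the set of starts with $\|z_0\|\le j$ from which the minimizer is reachable in $\Ks-1$ steps with all $|c_{k,l}|\le j$. These sets are compact and increase with $j$, and their union is $\{V_0<\Ks\}$. By compactness of the sets of starts and schedules, any open set containing $Z_j(f)$ also contains $Z_j(f')$ for all $f'$ near $f$. By outer regularity of Lebesgue measure,
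\[
\mathcal U_j=\{f\in\F:\ \operatorname{vol}Z_j(f)<1/j\}
\]
is therefore open. It is also dense. Indeed, for $f\in\F$ and $0<t<1$, the objective $(1-t)f+tq+h$ lies in $\F$ for all small $h\in\D$, and for almost every such $h$ its set $Z_j$ is null by Thm.~\ref{thm:generic}(c). If $f$ lies in every $\mathcal U_j$, then every $Z_j(f)$ is null, so $V_0\ge\Ks$ almost everywhere.

The intersection of all the $\mathcal O_{i,j}$ and $\mathcal U_j$ is the required residual set. \hfill$\square$

\end{document}
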